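# How Many Functions Can Be Balanced? Exact Asymptotics and a Sharp Feasibility Threshold for Minimal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights adjust for covariates by matching their moments, and the number $K$ of moments is often a sizeable fraction of the sample size $n$. We determine how weights of minimal dispersion behave in this regime. The dispersion measure is general, balance may be exact or approximate, and the propensity score is arbitrary apart from overlap. The basis may consist of all moments, up to any fixed degree, of many independent covariates. We show that the weighting problem is asymptotically equivalent to a deterministic convex program. For exact balance, this is the population balancing problem with one extra constraint: the weights must have correlation at least $(K/n)^{1/2}$ with pure noise. We obtain a formula for the number of functions that can be balanced exactly, the limiting dispersion of the weights, and the limiting bias of the estimator. We also show that approximate balance improves on exact balance to first order. The main tool is a limit theorem for convex shrinkage estimation that holds even when the features cannot be replaced by Gaussian ones.

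## 1 Introduction

### 1.1 Balancing many functions of the covariates

Many weighting methods for nonresponse and for observational studies solve an optimization problem. They look for the least dispersed weights under which chosen functions of the covariates are balanced (Hainmueller, 2012; Zubizarreta, 2015; Chan et al., 2016). Wang and Zubizarreta (2020) called these *minimal weights*. They showed that the dual problem is shrinkage estimation of the inverse propensity score, and they studied efficiency when $K=o(n)$. Hirshberg and Wager (2021) gave a related theory for augmented estimators.

In this asymptotic theory, the weights converge to the inverse propensity score, and exact and approximate balance are equivalent. The empirical studies of Wang and Zubizarreta look different. Under poor overlap, exact balance often has no solution. When it has one, relaxing it can halve the error.

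Moments also accumulate quickly. With 50 continuous covariates there are already 1326 of degree at most two. This raises three questions. How many functions can be balanced? What does balancing them cost? What is gained by approximate balance?

### 1.2 Results and earlier work

We answer these questions when $K$ is proportional to $n$. Theorem 1 reduces the random weighting problem to a deterministic one. Theorem 3 gives the sharp threshold for exact balance. Theorem 4 compares exact and approximate balance.

Earlier results on feasibility are of two kinds. The first gives sufficient conditions. Zhao and Percival (2017) treat fixed $K$. Hayakawa et al. (2023) show that a constant multiple of $K$ random points suffices to match polynomial moments with nonnegative weights; see also Neumayer et al. (2026). The second kind gives sharp thresholds, for symmetric features (Wendel, 1962) or Gaussian features (Candès and Sur, 2020). A vector of moments is neither.

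Exact asymptotics for convex estimation are available for Gaussian features (Thrampoulidis et al., 2018) and for features built from independent entries (El Karoui, 2018; Han and Shen, 2023). They extend to features whose relevant projections are nearly normal (Montanari and Saeed, 2022; Hu and Lu, 2023). Yang et al. (2026) analyze a balancing adjustment by random matrix methods. For moments, replacement by Gaussian features can give the wrong answer. Wen et al. (2025) showed this, and found a correction, for random features at degree two. Yaakoubi et al. (2026) proposed, partly heuristically, that for concentrated features a fitted value is a non-Gaussian mean plus independent normal noise.

Our Theorem 2 proves a limit of that form for convex penalties that need not be smooth or separable. It assumes only a moment bound and a law of large numbers for quadratic forms, and it does not restrict how the responses depend on the features. To our knowledge, both this theorem and the threshold for moments of general degree are new.

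## 2 A population view of minimal weights

We observe $n$ independent and identically distributed units with covariates $X_i$ and response indicators $Z_i$. The outcome $Y_i$ is seen when $Z_i=1$ and is missing at random. Write
$$\pi(x)=\mathrm{pr}(Z=1\mid X=x),\qquad p=E(Z),\qquad Y(x)=E(Y\mid X=x).$$
We estimate $\bar Y=E(Y)$ by $\hat Y=n^{-1}\sum_i Z_iW_iY_i$. Treatment effects are handled one arm at a time.

Let $B=(B_1,\dots,B_K)^\top$ be the basis, and put $b=B(X)$, $b_i=B(X_i)$ and $\kappa=K/n$. All of these objects may change with $n$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector.

Nonnegative minimal weights solve
$$
\underset{W_1,\dots,W_n\ge0}{\text{minimize}}\ \ \frac1n\sum_{i=1}^n Z_if(W_i)
\quad\text{subject to}\quad
\Big|\frac1n\sum_{i=1}^n (Z_iW_i-1)B_k(X_i)\Big|\le\delta_k,\quad k\le K. \tag{1}
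$$
Here $f$ measures dispersion and $\delta_k\ge 0$ are tolerances. Let $\hat V$ be the optimal value.

We now define a deterministic counterpart. Let $G\sim N(0,1)$ and $\xi\sim N(0,I_K)$ be independent of each other and of $(X,Z)$. The variables are a square-integrable weight $W=W(X,G)\ge0$ and a random vector $e=e(\xi)$. With $R=ZW-1$, the program is
$$
\begin{aligned}
&\text{minimize} && E\{Zf(W)\}\\
&\text{subject to} && \big|E\{RB_k(X)\}+\theta\,n^{-1/2}\|R\|_2\,\xi_k-e_k\big|\le\delta_k\ \text{ a.s.},\quad k\le K,\\
& && E(e)=0,\qquad \|e\|_2\le E(RG).
\end{aligned}\tag{2}
$$
Call it $P(\theta)$, and let $V$ be the value of $P(1)$. Larger $\theta$ makes the constraints tighter. We use $\theta\neq1$ only to express a margin from the boundary of feasibility.

The imbalance in (2) has three parts: the population imbalance, sampling noise, and a correction $e$. The correction is paid for by making the weights depend on the noise variable $G$.

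For exact balance with $B_1=1$, the constraints of $P(1)$ reduce to
$$E\{(ZW-1)B(X)\}=0,\qquad \mathrm{corr}(ZW,G)\ge\kappa^{1/2}. \tag{3}$$
The inverse propensity weights $1/\pi(X)$ satisfy the first constraint and violate the second.

## 3 Asymptotic properties

Below, $L<\infty$ and $\eta>0$ are constants that do not depend on $n$.

**Assumption 1.** The basis satisfies the following conditions.

1. $E(bb^\top)=I_K$ and $1/L\le\kappa\le L$.
2. $E(u^\top b)^8\le L$ for all unit vectors $u$.
3. $(b^\top Ab-\mathrm{tr}A)/K\to0$ in probability, for every sequence of symmetric matrices with $\|A\|\le1$.
4. $\max_{i\le n}\big|\|b_i\|^2/K-1\big|\to0$ in probability.

Under exact balance only the span of the basis matters, so orthonormality is then a normalization. Assumption 1.3 is the usual condition for the Marchenko–Pastur law with dependent coordinates (Bai and Zhou, 2008). No projection $u^\top b$ needs to be nearly normal. The main example is the following.

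**Proposition 1.** *Let $X$ have $d\to\infty$ independent coordinates. Suppose their laws come from a fixed finite list of nondegenerate distributions with all moments finite. Fix $\nu\ge1$. Let $B$ consist of the products of univariate orthonormal polynomials of total degree at most $\nu$. If $n$ is of the same order as $K$, then Assumption 1 holds.*

For exact balance this also covers affine images of such covariates, including correlated normal ones.

**Assumption 2.** The weighting problem satisfies the following conditions.

1. $\pi(x)\ge\eta$ for all $x$, and $p\le1-\eta$.
2. $B_1=1$ and $\|\delta\|\le L$.
3. $f$ is convex and continuous on $[0,\infty)$, with $-L(1+w)\le f(w)\le L(1+w^2)$. It may also depend on the unit's covariates.
4. Either $\kappa\le p-\eta$, or $\delta_k\ge\eta n^{-1/2}$ for all $k\ge2$.

Assumption 2.1 imposes no model and no smoothness on the propensity score. Assumption 2.2 covers the whole range $\delta_k\le K^{-1/2}$ recommended by Wang and Zubizarreta. Assumption 2.3 covers the variance, the entropy and the absolute deviation. Assumption 2.4 allows $K>n$ when balance is approximate.

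**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$.*

1. *If $P(1-\varepsilon)$ is infeasible for all $n$, then (1) is infeasible with probability tending to one. This part does not need Assumption 2.4.*
2. *If $P(1+\varepsilon)$ is feasible for all $n$, then (1) is feasible with probability tending to one, and $\hat V-V\to0$ in probability.*
3. *In the setting of part 2, suppose that $f''(w)\ge\eta/(1+w)$ for $w>0$, and that $|Y(x)|$ and $\mathrm{var}(Y\mid X=x)$ are at most $L$. Then $P(1)$ has a unique optimal weight $W^*$, and*
$$\hat Y-\bar Y=E\{(ZW^*-1)Y(X)\}+o_p(1).$$

Part 3 applies to stable balancing weights and to entropy balancing, with neither the outcome nor the propensity score correctly modeled. The proof is in Appendix B. It works through the dual of (1), for which we prove a general result.

Write $O=(X,Z)$. Let $\ell(O,\cdot)$ be a convex loss with conjugate $\ell^*(O,\cdot)$, and let $h$ be a penalty. For square-integrable $R=R(O,G)$ and $\Lambda=\Lambda(\xi)\in\mathbb R^K$, define
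$$s(\Lambda)=\|\Lambda-E\Lambda\|_2,\qquad \alpha(\Lambda)=n^{-1/2}E(\xi^\top\Lambda),$$
$$\mathcal K(R,\Lambda)=E\big[R\{b^\top E\Lambda+s(\Lambda)G\}-\ell^*(O,R)\big]-\|R\|_2\,\alpha(\Lambda)+Eh(\Lambda).$$
We restrict $R$ by $E(RG)\ge0$ and $E\ell^*(O,R)<\infty$. We restrict $\Lambda$ by $\alpha(\Lambda)\ge0$.

**Theorem 2.** *Suppose Assumptions 1.1–1.3 hold. Let $\ell'(O,\cdot)$ be $L$-Lipschitz, with $|\ell(O,0)|+|\ell'(O,0)|\le L$. Let $h(\lambda)=\gamma\|\lambda\|^2/2+h_0(\lambda)$, where $\gamma>0$ is fixed and $h_0$ is convex and $L$-Lipschitz. Then*
$$\min_{\lambda\in\mathbb R^K}\Big\{\frac1n\sum_{i=1}^n\ell(O_i,b_i^\top\lambda)+h(\lambda)\Big\}-\sup_R\min_\Lambda\mathcal K(R,\Lambda)\to0\quad\text{in probability}.$$

Here $Z$ may be any response, so the theorem also covers misspecified logistic and robust regression. The term $b^\top E\Lambda$ keeps the actual law of the features. This is where the formula departs from the Gaussian one.

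The proof is in Appendix A. Its main step adds a small Gaussian linear term to the objective. Adding one unit then shifts this term by a contiguous amount, so statements about a fresh unit carry over to units in the sample. A martingale argument shows that a fitted value is normal around its non-Gaussian mean. We then replace the units one at a time by simpler terms.

Three ingredients have precedents. Leave-one-out analysis follows El Karoui (2018). The adaptive replacement is in the spirit of Barbier and Macris (2019). Limit programs over random variables appear, for Gaussian features, in Montanari et al. (2019).

## 4 Practical considerations

### 4.1 The number of functions that can be balanced exactly

Let $\Phi$ be the standard normal distribution function, and let $\psi(u)=E(G+u)_+=u\Phi(u)+\Phi'(u)$.

**Theorem 3.** *Suppose Assumptions 1 and 2.1 hold and $B_1=1$. There is a function $q$ in the span of the basis such that*
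$$E\big[\pi(X)\psi\{q(X)\}B(X)\big]=E\{q(X)\}\,E\{B(X)\}. \tag{4}$$
*Define*
$$\kappa^*=E\big[\pi(X)\Phi\{q(X)\}\big].$$
*Fix $\varepsilon>0$. The probability that nonnegative exactly balancing weights exist tends to one if $K/n\le\kappa^*-\varepsilon$. It tends to zero if $K/n\ge\kappa^*+\varepsilon$.*

*Moreover, $\kappa^*\le p\,\Phi(q_0)$, where the constant $q_0$ solves $q_0=p\,\psi(q_0)$. Equality holds when $\pi$ is constant.*

The proof is in Appendix C. Under completely random response with a small response rate, the threshold is close to two respondents per function.

The formula also measures the effect of overlap. Suppose half of the units respond. If $\pi=1/2$ everywhere, then $q\approx0.276$ and $\kappa^*\approx0.304$. Now let $\pi$ be $0.1$ or $0.9$ according to a fair binary covariate in the basis. Then (4) is solved by a function with the two values $1.01$ and $-0.79$, and $\kappa^*\approx0.138$. With the same number of respondents, fewer than half as many functions can be balanced. These two thresholds are the same for every degree $\nu$.

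### 4.2 Approximate balance improves on exact balance to first order

Take $f(w)=w^2$. Let $V(t)$ be the value of $P(1)$ with $\delta_1=0$ and $\delta_k=tn^{-1/2}$ for $k\ge2$. Let $V_{\rm pop}$ be the minimum of $E(ZW^2)$ over $W\geq 0$ under population balance alone. It equals $E\{1/\pi(X)\}$ if $1/\pi$ lies in the span of the basis.

**Theorem 4.** *In the setting of Theorem 3, suppose $\kappa\le\kappa^*-\varepsilon$. There is a constant $c>0$, depending only on $L$ and $\eta$, such that*
$$V(0)-1\ge\frac{V_{\rm pop}-1}{1-\kappa/p},\qquad V(t)\le V(0)-ct\quad(0\le t\le c).$$

The first inequality shows that exact balance inflates the variance by a fixed factor once $K/n$ does not vanish.

For the second, suppose $Y(x)=\beta^\top B(x)$ with $\sum_k|\beta_k|\le M$, and $\mathrm{var}(Y\mid X)=\sigma^2>0$. Consider the mean squared error of $\hat Y$ for $n^{-1}\sum_iY(X_i)$, given the covariates and response indicators. By Theorem 1, $n$ times this error equals $\sigma^2V(0)+o_p(1)$ under exact balance. Under approximate balance it is at most
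$$\sigma^2V(0)-c\sigma^2t+M^2t^2+o_p(1).$$
Every sufficiently small fixed $t>0$ therefore lowers the leading term of the error.

## 5 Summary and remarks

When the number of balanced functions is proportional to the sample size, minimal weights are described by the population program (2). It determines whether the weights exist, how dispersed they are, and how biased the estimator is. It also shows how poor overlap limits exact balance, and why tolerances of order $n^{-1/2}$ help.

The results have limits. Assumption 1 excludes localized bases, such as splines in a fixed number of covariates. Approximate balance is defined in an orthonormal basis. We do not describe the window around the threshold, or the fluctuations of a misspecified estimator around its limiting bias.

# Supplementary materials

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

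## A Proof for the dual problem

Write $\ell_i=\ell(O_i,\cdot)$, and fix $0<\tau_0\le 1\le C_0$. A *system* consists of an integer $j\le n$, a number $\tau\in[\tau_0,C_0]$, and a function $H=\gamma\|\cdot\|^2/2+H_0$ with $H_0$ convex and $C_0$-Lipschitz. Let $y\sim N(0,\tau^2nI_K)$ be independent of the data, and put
$$\Psi(y)=\max_\lambda\Big\{y^\top\lambda-\sum_{i\le j}\ell_i(b_i^\top\lambda)-nH(\lambda)\Big\},\qquad\hat\lambda=\nabla\Psi(y).$$
Thus $\hat\lambda$ is the maximizer. By strong convexity, $\nabla\Psi$ is $(n\gamma)^{-1}$-Lipschitz. The Hessian exists almost everywhere, with $0\preceq\nabla^2\Psi\preceq(n\gamma)^{-1}I$; we set it to zero elsewhere.

The *parameters* of the system are
$$m=E\hat\lambda,\qquad s=\|\hat\lambda-m\|_2,\qquad r=E\,\mathrm{tr}\nabla^2\Psi(y).$$
Its *value* is $Q=-E\Psi(y)$.

The lemmas below hold along every sequence of systems. Their error terms are therefore uniform over systems. In the same way, Assumption 1.3 is uniform in $A$, so it applies to random matrices independent of $b$.

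**Lemma 1.** *Let $\Psi_i$ and $\hat\lambda_i$ denote $\Psi$ and $\hat\lambda$ with unit $i$ omitted, and let $t_i=\ell_i'(b_i^\top\hat\lambda)$.*

1. *$\|\hat\lambda\|_8\le C\{1+\tau+\mathrm{Lip}(H_0)\}$, with $C$ independent of $\tau_0$ and $C_0$.*
2. *$\hat\lambda=\nabla\Psi_i(y-t_ib_i)$ and $|t_i|\le|\ell_i'(b_i^\top\hat\lambda_i)|$. Also,*
$$\|t_i\|_8+n^{1/2}\|\hat\lambda-\hat\lambda_i\|_4+\|\Psi(y)-\Psi_i(y)\|_2\le C,\qquad \mathrm{var}\,\Psi(y)\le Cn.$$
3. *The variances of $\mathrm{tr}\nabla^2\Psi(y)$ and of $\|\hat\lambda-z\|$ tend to zero, uniformly in $z\in\mathbb R^K$.*

*Parts 1 and 2 also hold for $\tau=0$.*

*Proof.* Strong convexity gives
$$n\gamma\|\hat\lambda\|\le\|y\|+\Big\|\sum_{i\le j}\ell_i'(0)b_i\Big\|+n\,\mathrm{Lip}(H_0).$$
By Bessel's inequality, the mean of the sum has norm at most $Ln$. Since $\|b\|_8\le CK^{1/2}$, the Marcinkiewicz–Zygmund inequality bounds the centered sum by $C(nK)^{1/2}$ in $L^8$. This proves part 1.

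The identity in part 2 is the first-order condition. Monotonicity of $\nabla\Psi_i$ gives $t_ib_i^\top(\hat\lambda-\hat\lambda_i)\le0$. Since $\ell_i'$ is nondecreasing, the bound on $|t_i|$ follows. As $b_i$ is independent of $\hat\lambda_i$, we get $\|t_i\|_8\le C$. Next,
$$\|\hat\lambda-\hat\lambda_i\|\le\frac{|t_i|\|b_i\|}{n\gamma},\qquad
-L(1+|b_i^\top\hat\lambda|)\le\ell_i(b_i^\top\hat\lambda)\le\Psi_i(y)-\Psi(y)\le\ell_i(b_i^\top\hat\lambda_i).$$
Hölder's inequality gives the other two moment bounds. The Efron–Stein and Gaussian Poincaré inequalities give $\mathrm{var}\,\Psi(y)\le Cn+\tau^2nE\|\hat\lambda\|^2\le Cn$.

For part 3, let $\zeta=n^{-1/4}$, and let $\Psi^\zeta$ correspond to the penalty $H+\zeta\|\cdot-z\|$. By strong convexity,
$$\frac{\Psi(y)-\Psi^\zeta(y)}{n\zeta}=\|\hat\lambda-z\|+O(\zeta),\qquad
\frac{\Psi(y+\zeta y)-\Psi(y)}{n\zeta}=\frac{y^\top\hat\lambda}n+O\Big(\frac{\zeta\|y\|^2}{n^2}\Big).$$
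By part 2, both left sides have variance $O(n^{-1/2})$. Hence $\|\hat\lambda-z\|$ and $y^\top\hat\lambda/n$ have vanishing variance. The second-order Stein formula (Bellec and Zhang, 2021) gives
$$E\{y^\top\nabla\Psi-\tau^2n\,\mathrm{tr}\nabla^2\Psi\}^2=\tau^2nE\|\nabla\Psi\|^2+\tau^4n^2E\,\mathrm{tr}\{(\nabla^2\Psi)^2\}=O(n).$$
Thus $\mathrm{tr}\nabla^2\Psi(y)-y^\top\hat\lambda/(\tau^2n)\to0$ in $L^2$. ∎

We use the following change of measure twice. Let $b$ be independent of $y$. Given $b$, the likelihood ratio of $y-tb$ to $y$ has second moment $\exp\{t^2\|b\|^2/(\tau^2n)\}$. Let $U(\cdot)\ge0$ be a function that may also depend on $b$ and the data, and that vanishes when $\|b\|^2>2K$. By Cauchy–Schwarz,
$$EU(y-tb)\le C_T\{EU(y)^2\}^{1/2}\qquad(|t|\le T). \tag{5}$$
Assumption 1.3 implies that $\mathrm{pr}(\|b\|^2>2K)\to0$.

**Lemma 2.** *Let $b$ belong to a fresh unit, or be an independent $N(0,I_K)$ vector. For every $T$,*
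$$\sup_{|t|\le T}\big|\Psi(y-tb)-\Psi(y)+t\,b^\top\hat\lambda-rt^2/2\big|\to0\quad\text{in probability}.$$

*Proof.* Let $U(y)=|b^\top\nabla^2\Psi(y)b-r|\,1\{\|b\|^2\le2K\}$. This variable is bounded. It tends to zero in probability by Assumption 1.3 and Lemma 1. By (5), $E\int_{-T}^TU(y-tb)\,dt\to0$.

By Fubini's theorem, almost surely the Hessian exists at $y-tb$ for almost every $t$. Since $\nabla\Psi$ is Lipschitz, we can integrate twice along this line to obtain the claim. ∎

**Lemma 3.** *Let $O$ be a fresh unit. Given $O$, the bounded Lipschitz distance between the law of $b^\top(\hat\lambda-m)$ and $N(0,s^2)$ tends to zero in probability.*

*Proof.* We first show that the influence of one unit is spread over many directions. Let $\Pi$ be an orthogonal projection of rank at most $\rho K$ that depends only on $O_1,\dots,O_{i-1}$. Put
$$U(y)=n\|\Pi\nabla^2\Psi_i(y)b_i\|^2\,1\{\|b_i\|^2\le2K\}.$$
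Then $U\le C$, and $EU(y)\le C\rho$ by isotropy. On the event $\{|t_i|\le T,\ \|b_i\|^2\le2K\}$, Lemma 1 gives
$$n\|\Pi(\hat\lambda-\hat\lambda_i)\|^2\le T\int_{-T}^TU(y-tb_i)\,dt.$$
We use (5) on this event and the fourth moment bound off it:
$$nE\|\Pi(\hat\lambda-\hat\lambda_i)\|^2\le C_T\rho^{1/2}+C/T+o(1). \tag{6}$$

Write $y=\tau\sum_{l\le n}g_l$ with independent standard normal vectors $g_l$. Reveal $O_1,\dots,O_j$ and then $g_1,\dots,g_n$. Let $d_i$ be the resulting martingale differences of $\hat\lambda-m$. Let $\Gamma_i$ be their conditional covariance matrices, and let $\Gamma=\sum_i\Gamma_i$.

For a data step, $d_i$ is also the martingale difference of $\hat\lambda-\hat\lambda_i$. Hence $E\|d_i\|^4\le Cn^{-2}$, and (6) holds with $d_i$ in place of $\hat\lambda-\hat\lambda_i$. For a Gaussian step, $d_i$ is a centered $C/n$-Lipschitz function of one $g_l$. Hence $E\|d_i\|^4\le Cn^{-2}$, and $\|\Gamma_i\|\le Cn^{-2}$ by the Poincaré inequality.

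For a data step, write $\Gamma_i=\Gamma_i'+\Gamma_i''$, where $\Gamma_i''$ carries the largest $\lfloor\rho K\rfloor$ eigenvalues. Then $\|\Gamma_i'\|\le\mathrm{tr}\,\Gamma_i/(\rho K)$. For a Gaussian step, put $\Gamma_i'=\Gamma_i$.

For fixed $\rho$ we have $\sum_i\|\Gamma_i'\|=O_p(1/K)$, so Assumption 1.3 applies to $\sum_i\Gamma_i'$. The other part satisfies $E\sum_ib^\top\Gamma_i''b=E\sum_i\mathrm{tr}\,\Gamma_i''$. By (6), this is arbitrarily small for large $n$ if we choose $T$ large and then $\rho$ small. Therefore
$$\sum_i\|\Gamma_i\|=o_p(1),\qquad b^\top\Gamma b-\mathrm{tr}\,\Gamma=o_p(1).$$

Let $S_k=\sum_{i\le k}d_i$. The martingale $\|S_k\|^2-\sum_{i\le k}\mathrm{tr}\,\Gamma_i$ has predictable variation at most
$$8\max_k\|S_k\|^2\sum_i\|\Gamma_i\|+O_p(1/n).$$
This is $o_p(1)$ by Doob's inequality. Lenglart's inequality and Lemma 1 then give
$$\mathrm{tr}\,\Gamma=\|\hat\lambda-m\|^2+o_p(1)=s^2+o_p(1).$$

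Given $O$, the sum $\sum_ib^\top d_i$ is thus a martingale with predictable variation $s^2+o_p(1)$. Also, $\sum_iE(b^\top d_i)^4\le C/n$ by Assumption 1.2. These are the variance and Lyapunov conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Since $s$ is bounded, applying that theorem along subsequences proves the claim. ∎

**Lemma 4.** *Consider a system with parameters $(m,s,r)$.*

1. *Adding a fresh unit increases its value by $\mathcal S(m,s,r)+o(1)$, where*
$$\mathcal S(m,s,r)=E\max_t\{t(b^\top m+sG)-rt^2/2-\ell^*(O,t)\}.$$
2. *Let $F$ be convex and $C$-Lipschitz, let $0\le a\le C$, and let $g\sim N(0,I_K)$ be independent. Adding $F$ to $nH$ and $ag$ to $y$ increases the value by $EF(\hat\lambda)-a^2r/2+o(1)$.*

*Proof.* Adding a unit increases $-\Psi(y)$ by
$$\max_t\{\Psi(y)-\Psi(y-tb)-\ell^*(O,t)\}.$$
Let $M(u)=\max_t\{tu-rt^2/2-\ell^*(O,t)\}$. At $u=b^\top\hat\lambda$, both maxima are attained with $|t|\le|\ell'(O,u)|=O_p(1)$, by the argument of Lemma 1. By Lemma 2, the increase is $M(b^\top\hat\lambda)+o_p(1)$.

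We have $|M(u)|\le C(1+u^2)$ and $|M'(u)|\le C(1+|u|)$. All the terms are bounded in $L^2$, so we may take expectations. Lemma 3 then gives part 1.

For part 2, the quantity $\Psi(y+ag)-\Psi(y)-ag^\top\hat\lambda$ lies between $0$ and $C\|g\|^2/n$. By Lemma 2, its mean is $a^2r/2+o(1)$. Adding $F$ afterwards increases $-\Psi$ by $F\{\nabla\Psi(y+ag)\}+O(1/n)$. This equals $F(\hat\lambda)+O\{(1+\|g\|)/n\}$. ∎

### Proof of Theorem 2

The function $\mathcal K$ is concave in $R$. In $\Lambda$ it is convex and continuous, with weakly compact sublevel sets. Under these conditions the minimax theorem (Moreau, 1964) gives
$$\sup_R\min_\Lambda\mathcal K=\min_\Lambda\sup_R\mathcal K.$$
Call this number $\mathcal K^*$.

Start from the system with all $n$ units, $H=h$ and $\tau=\tau_0$. Let $Q_n$ be its value. By Lemma 1, the minimum in the theorem differs from $Q_n/n$ by at most $C\tau_0+o_p(1)$, with $C$ independent of $\tau_0$.

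For $j=n,\dots,1$, remove unit $j$. Let $(m_j,s_j,r_j)$ be the parameters of the remaining system. Choose a function $R_j(O,G)$ with $E(R_jG)\ge0$ and a point $z_j$. Then apply the second operation of Lemma 4 with $a=\|R_j\|_2$ and
$$F_j(\lambda)=E(R_jb)^\top\lambda+E(R_jG)\|\lambda-z_j\|-E\ell^*(O,R_j).$$
Let $Q_{j-1}$ be the new value. If the $\|R_j\|_2$ are bounded, all these systems share one constant $C_0$. Lemma 4 then gives
$$
\begin{aligned}
Q_j-Q_{j-1}={}&\mathcal S(m_j,s_j,r_j)-E\{R_j(b^\top m_j+s_jG)-r_jR_j^2/2-\ell^*(O,R_j)\}\\
&-E(R_jG)\,\big(E\|\hat\lambda-z_j\|-s_j\big)+o(1).
\end{aligned}\tag{7}
$$
By Lemma 1, in every system,
$$E\|\hat\lambda-z\|=(s^2+\|m-z\|^2)^{1/2}+o(1)\quad\text{uniformly in }z. \tag{8}$$
The final system contains no data. With $\tau^2=\tau_0^2+n^{-1}\sum_j\|R_j\|_2^2$, its value is given by
$$\frac{Q_0}n=E\min_\lambda\Big\{h(\lambda)+\frac1n\sum_jF_j(\lambda)-\tau n^{-1/2}\xi^\top\lambda\Big\}. \tag{9}$$

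*Lower bound.* Choose $R$ with $\min_\Lambda\mathcal K(R,\Lambda)\ge\mathcal K^*-1/n$. Its norm is bounded. Indeed, $\mathcal K(R,0)\le h(0)+C-c\|R\|_2^2$, while the choice $\ell'(O,0)$ for $R$ shows that $\mathcal K^*\ge h(0)-C$.

Take $R_j=R$ and $z_j=m_j$. The first line of (7) is nonnegative by the definition of $\mathcal S$. The second line is $o(1)$ by (8). Hence $Q_n\ge Q_0-o(n)$.

Let $\Lambda(\xi)$ be the minimizer in (9). It is a monotone map of $\xi$, so $0\le\alpha(\Lambda)\le C$. By (8), $E\|\Lambda-z_j\|\ge s(\Lambda)-o(1)$. Since $\tau\le\|R\|_2+\tau_0$,
$$Q_0/n\ge\mathcal K(R,\Lambda)-C\tau_0-o(1)\ge\mathcal K^*-C\tau_0-o(1).$$

*Upper bound.* Let $\Lambda$ minimize $\sup_R\mathcal K$, and take $z_j=E\Lambda$. Let $R_j$ be the maximizer in $\mathcal S(m_j,s_j,r_j)$. It is nondecreasing in $G$, so $E(R_jG)\ge0$. Also, $|R_j|\le L(1+|b^\top m_j+s_jG|)$. Lemma 1 therefore gives
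$$\|R_j\|_2^2\le C\Big(1+\frac1n\sum_{l>j}\|R_l\|_2^2\Big).$$
By Gronwall's inequality these norms are bounded.

Now the first line of (7) is zero, and the second is at most $o(1)$. Hence $Q_n\le Q_0+o(n)$. Substitute $\Lambda(\xi)$ in (9). Since $\tau\ge n^{-1}\sum_j\|R_j\|_2$ and $\alpha(\Lambda)\ge0$,
$$Q_0/n\le\frac1n\sum_j\mathcal K(R_j,\Lambda)\le\mathcal K^*.$$
Letting $\tau_0\to0$ completes the proof. ∎

## B Proof of the asymptotic properties

We first treat a penalized version of (1), and then restore the constraints.

Let $\mathcal D=\prod_k[-\delta_k,\delta_k]$. For sample weights, let $\hat D(W)$ be the Euclidean distance from the imbalance $n^{-1}\sum_i(Z_iW_i-1)b_i$ to $\mathcal D$. For a population weight with $E(RG)\ge0$, let
$$D(W)=\min_{e,\Delta}\big\|E(Rb)+n^{-1/2}\|R\|_2\,\xi-e-\Delta\big\|_2. \tag{10}$$
Here $e(\xi)$ has mean zero and $\|e\|_2\le E(RG)$, and $\Delta(\xi)$ takes values in $\mathcal D$. The minimum is attained by weak compactness. A weight $W\ge0$ is feasible for $P(1)$ exactly when $D(W)=0$.

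**Lemma 5.** *Fix $\gamma,\iota>0$ and a floor $w_0\in[0,1]$. Define*
$$\hat A=\min_{W_i\ge w_0}\Big[\frac1n\sum_iZ_i\{f(W_i)+\iota W_i^2\}+\frac{\hat D(W)^2}{2\gamma}\Big],$$
$$A=\inf_{W\ge w_0,\ E(RG)\ge0}\Big[EZ\{f(W)+\iota W^2\}+\frac{D(W)^2}{2\gamma}\Big].$$
*Then $\hat A-A\to0$ in probability.*

*Proof.* For $Z=1$, let $\ell^*(O,w-1)=f(w)+\iota w^2$ when $w\ge w_0$. For $Z=0$, let $\ell^*(O,-1)=0$. Let $\ell^*$ be infinite elsewhere. By strong convexity and Assumption 2.3, its conjugate $\ell$ satisfies the conditions of Theorem 2, with a larger constant $L$.

Take $h(\lambda)=\gamma\|\lambda\|^2/2+\sum_k\delta_k|\lambda_k|$. By Fenchel duality, the sample minimum in Theorem 2 is $-\hat A$.

In $\min_\Lambda\mathcal K$ we may drop the restriction $\alpha\ge0$, because replacing $\Lambda(\xi)$ by $\Lambda(-\xi)$ changes only the sign of $\alpha$. After this replacement,
$$\mathcal K(R,\Lambda)=-E\ell^*(O,R)+\frac\gamma2\|\Lambda\|_2^2+\sup_{U\in\mathcal C}E(U^\top\Lambda).$$
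Here $\mathcal C$ is the closed convex set of random vectors that appear inside the norm in (10). The minimum of the last two terms over $\Lambda$ is $-\mathrm{dist}(0,\mathcal C)^2/(2\gamma)$. Hence $\sup_R\min_\Lambda\mathcal K=-A$. ∎

**Lemma 6.** *Let $W\ge0$ with $E(RG)\ge0$.*

1. *$\|R\|_2\le C\{1+D(W)\}$.*
2. *If $t>0$ is small and $D(W)\le ct$, then $P(1-Ct)$ is feasible.*
3. *Suppose also that $P(1+\varepsilon)$ is feasible and $t\le c\varepsilon$. Then there is a weight $W^\dagger\ge t/8$ that is feasible for $P(1)$ with tolerances $(1-t/2)\delta$, and*
$$E\{Zf(W^\dagger)\}\le E\{Zf(W)\}+Ct/\varepsilon.$$

*Proof.* Let $a=\|R\|_2$. Since $R=-1$ when $Z=0$, we have $a\ge\eta^{1/2}$. Let $e,\Delta$ attain (10), and let $U$ be the resulting residual, so that $\|U\|_2=D=D(W)$.

The mean of the first coordinate of $U$ gives $E(ZW)\le1+L+D$. The centered part of $U$ gives $\kappa^{1/2}a\le E(RG)+L+D$. By Hölder's inequality,
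$$E(RG)\le C\|ZW\|_{4/3}\le C\{E(ZW)\}^{1/2}(1+a)^{1/2}.$$
Together these prove part 1.

Call $(W,a')$ *admissible* if the constraints of (2) can be met with $a'$ in place of $\theta\|R\|_2$. Admissible pairs form a convex set. They remain admissible when $a'$ is reduced: scale $e$ by the same factor, and note that $E(Rb)\in\mathcal D$.

Assumptions 1.2 and 2.1 give $E\{\pi(X)|\lambda^\top b|\}\ge c\|\lambda\|$ for all $\lambda$. By duality, every vector $z$ equals $E\{\pi(X)u(X)b\}$ for some function with $|u|\le C\|z\|$. Choose $u$ for $z=-(1-t)E(U)/t$. Then $|u|\le1/4$ when $D\le ct$. Define
$$W''=\frac{1+\mathrm{sgn}(G)/2}{\pi(X)}+u(X),\qquad W'=(1-t)W+tW'',\qquad e'=(1-t)(e+U-EU).$$
We have $1/4\le W''\le C$. With $R'=ZW'-1$,
$$E(R'b)+(1-t)an^{-1/2}\xi-e'=(1-t)\Delta,$$
$$\|e'\|_2\le(1-t)E(RG)+D\le(1-t)E(RG)+tE|G|/2=E(R'G).$$
Thus $(W',(1-t)a)$ is admissible with tolerances $(1-t)\delta$. Since $\|R'\|_2\le(1-t)a+Ct$ and $a\ge\eta^{1/2}$, part 2 follows.

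For part 3, let $W^\circ$ be feasible for $P(1+\varepsilon)$, and let $R^\circ=ZW^\circ-1$. Put $W^\dagger=(1-t')W'+t'W^\circ$, where $t'=C_1t/\varepsilon\le1/2$. This weight is admissible, with tolerances $(1-t/2)\delta$, at the level
$$(1-t')(1-t)a+t'(1+\varepsilon)\|R^\circ\|_2\ \ge\ \|ZW^\dagger-1\|_2-Ct+t'\varepsilon\eta^{1/2}.$$
For large $C_1$ it is therefore feasible for $P(1)$. By part 1, the weights $W$, $W''$ and $W^\circ$ have bounded objective values. Convexity of $f$ gives the last claim. ∎

The next lemma uses a consequence of Theorem 3.1 of Guédon et al. (2017). Under Assumptions 1.1, 1.2 and 1.4, for each $\zeta>0$ there is $\rho>0$ with the following property. For large $n$, with probability at least $1-\zeta$,
$$\frac K2\|v\|^2\le\Big\|\sum_iv_ib_i\Big\|^2\le2K\|v\|^2\quad\text{for all $v$ with at most $\rho n$ nonzero entries}. \tag{11}$$
If $n<K$, this follows by first adding independent copies of $b$.

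**Lemma 7.** *There are random variables $M_n=O_p(1)$ with the following properties.*

1. *Every feasible point of (1) has $n^{-1}\sum_iZ_iW_i^2\le M_n$.*
2. *Under Assumption 2.4, every $z\in\mathbb R^K$ can be written as $z=n^{-1}\sum_iZ_iu_ib_i+\Delta$, where $|u_i|\le M_n\|z\|$ and $|\Delta_k|\le M_n\|z\|\delta_k$.*

*Proof.* Splitting the units into blocks and using (11) gives $\|n^{-1}\sum_ib_ib_i^\top\|=O_p(1)$.

For feasible weights, let $v_i=Z_iW_i-1$. Then $\sum_i|v_i|\le Cn$ and $\|\sum_iv_ib_i\|\le Ln$. Write $v=v'+v''$, where $v'$ contains the $\lfloor\rho n\rfloor$ entries that are largest in absolute value. The entries of $v''$ are at most $C/\rho$ in absolute value. On the event (11), the operator norm bound gives $\|\sum_iv_i'b_i\|\le C_\rho n$. The lower bound in (11) then gives $\|v'\|^2\le C_\rho n$. This proves part 1.

For part 2, define
$$N(\lambda)=\frac1n\sum_iZ_i|\lambda^\top b_i|+\sum_k\delta_k|\lambda_k|.$$
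This is the support function of the set of representable vectors with $|u_i|\le1$ and $\Delta\in\mathcal D$. It suffices to show that $\inf_{\|\lambda\|=1}N(\lambda)$ is bounded away from zero in probability.

Reserve the last $\lfloor\eta n/2\rfloor$ units. We claim that for each $\rho>0$ there is $c_\rho>0$ such that the following holds with probability tending to one. There is a family of at most $e^{\rho n}$ subspaces, each of dimension at most $\rho n$ and determined by the unreserved units. Every unit vector with $N(\lambda)\le c_\rho$ lies within distance $\rho$ of one of them.

Suppose first that $\delta_k\ge\eta n^{-1/2}$ for $k\ge2$. Then $\sum_{k\ge2}|\lambda_k|\le c_\rho n^{1/2}/\eta$. Keeping the first coordinate and the largest $\lceil\zeta n\rceil$ others leaves an error of at most $c_\rho/(\eta\zeta^{1/2})$. The claim follows with coordinate subspaces, on taking $\zeta$ and then $c_\rho$ small.

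Suppose instead that $\kappa\le p-\eta$. Let $S=n^{-1}\sum Z_ib_ib_i^\top$, with the sum over unreserved units, and let $\omega=n^{-1}\mathrm{tr}(S+\zeta I)^{-1}$. The Sherman–Morrison formula and Assumption 1.3 give
$$\kappa\ge\frac1n\mathrm{tr}\{S(S+\zeta I)^{-1}\}=\frac\omega{1+\omega}\cdot\frac1n\sum Z_i+o_p(1)\ge\frac{(p-\eta/2)\,\omega}{1+\omega}+o_p(1).$$
Hence $\omega\le2/\eta$ with probability tending to one. On that event, $S$ has at most $4\zeta n/\eta$ eigenvalues below $\zeta$.

For a set $J$ of at most $\zeta n$ units, delete their terms from $S$. Let $E_J$ be the span of the eigenvectors of the resulting matrix with eigenvalues below $\zeta$. Its dimension is at most $(1+4/\eta)\zeta n$. If $N(\lambda)\le c_\rho$, then $Z_i|\lambda^\top b_i|\le c_\rho/\zeta$ outside some such $J$. Hence $\mathrm{dist}(\lambda,E_J)^2\le c_\rho^2/\zeta^3$. Taking $\zeta$ and then $c_\rho$ small proves the claim.

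By the Paley–Zygmund inequality, $\mathrm{pr}(Z|\lambda^\top b|\ge1/2)\ge c$ for every unit vector $\lambda$. On a subspace of dimension at most $\rho n$, these events have VC dimension $O(\rho n)$. Apply the VC bound and the bounded differences inequality to the reserved units. For small $\rho$, with probability at least $1-e^{-c_1n}$,
$$\frac1n\sum_iZ_i|\lambda^\top b_i|\ge c_2\|\lambda\|\quad\text{throughout the subspace}.$$
The constants $c_1,c_2$ do not depend on $\rho$. For $\rho<c_1$, a union bound covers the whole family.

The left side is $O_p(1)$-Lipschitz in $\lambda$, by the operator norm bound. So every unit vector has
$$N(\lambda)\ge\min\{c_\rho,\ c_2(1-\rho)-\rho\,O_p(1)\}.$$
Taking $\rho$ small proves part 2. ∎

### Proof of Theorem 1

*Part 1.* By Lemma 6, there is $c_\varepsilon>0$ such that $D(W)\ge c_\varepsilon$ for every $W\ge0$ with $E(RG)\ge0$. Apply Lemma 5 with $f=0$, $\iota=1$ and $w_0=0$. It gives $\hat A\ge c_\varepsilon^2/(2\gamma)-o_p(1)$. If (1) is feasible, then $\hat A\le M_n$ by Lemma 7. Since $M_n=O_p(1)$ and $\gamma$ is arbitrary, the probability of feasibility tends to zero.

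*Part 2, lower bound.* Lemma 6 gives $|V|\le C$. Fix small $t,\iota>0$ and take $w_0=0$. If $D(W)\le ct$, then Lemma 6 gives $E\{Zf(W)\}\ge V-Ct/\varepsilon$. Otherwise, the objective defining $A$ is at least
$$-C\{1+D(W)\}+D(W)^2/(2\gamma),$$
which exceeds $V$ for small $\gamma$. Thus $A\ge V-Ct/\varepsilon$. By Lemmas 5 and 7,
$$\hat V\ge\hat A-\iota M_n\ge V-Ct/\varepsilon-\iota M_n-o_p(1).$$
Both $t$ and $\iota$ are arbitrary.

*Part 2, feasibility and upper bound.* The feasible set of $P(1)$ is convex, closed and bounded in $L^2$, so an optimal weight exists. Apply Lemma 6 to it. Then use Lemma 5 with floor $w_0=t/8$ and tolerances $(1-t/2)\delta$. This gives
$$\hat A\le V+Ct/\varepsilon+C\iota+o_p(1).$$

Let $W_1,\dots,W_n$ attain $\hat A$. Since $B_1=1$, they satisfy $n^{-1}\sum_iZ_iW_i\le C(1+\hat D)$. Their dispersion is therefore at least $-C(1+\hat D)$. It follows that $\hat D\le C\gamma^{1/2}$ with probability tending to one. So their imbalance is a point of $(1-t/2)\mathcal D$ plus a vector $z$ with $\|z\|\le C\gamma^{1/2}$.

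Represent $z$ as in Lemma 7, and replace $W_i$ by $W_i-u_i$. If $M_n\|z\|\le t/16$, the new weights are at least $t/16$ and are feasible for (1). By convexity and Assumption 2.3, the slopes of $f$ on $[t/16,\infty)$ are at most $C_t(1+w)$ in absolute value. The dispersion therefore changes by at most $C_tM_n\gamma^{1/2}$. Let $\gamma\to0$, and then let $t,\iota\to0$.

*Part 3.* Feasible weights have $E(ZW)\le1+L$. The curvature condition and Cauchy–Schwarz then give, for every feasible $W$,
$$E\{Zf(W)\}-E\{Zf(W^*)\}\ge c\,(EZ|W-W^*|)^2.$$
Hence $W^*$ is unique. The same inequality holds in the sample.

Add $\zeta Y(x)w$ to $f(w)$. By these inequalities, $V$ changes by $\zeta E\{ZW^*Y(X)\}+O(\zeta^2)$. Likewise, $\hat V$ changes by $\zeta n^{-1}\sum_iZ_iW_iY(X_i)+O(\zeta^2)$, where the $W_i$ solve (1). Apply part 2 to both dispersions and let $\zeta\to0$:
$$\frac1n\sum_iZ_iW_iY(X_i)=E\{ZW^*Y(X)\}+o_p(1).$$
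The remaining part of $\hat Y$ has conditional mean zero and conditional variance at most $LM_n/n$. ∎

## C Proofs for the practical results

### Proof of Theorem 3

Write $\pi$ and $q$ for $\pi(X)$ and $q(X)$. For $t>0$, minimize
$$\tfrac12E\{\pi(G+q)_+^2\}-tE(q)$$
over the span of the basis. This function is strictly convex and tends to infinity along every ray. Its minimizer $q_t$ is continuous in $t$ and satisfies $E\{\pi\psi(q_t)b\}=tE(b)$.

The first coordinate gives $E\{\pi\psi(q_t)\}=t$. By Jensen's inequality, $\eta\,\psi(Eq_t)\le t$. Hence $Eq_t<t$ for small $t$.

The identity $E(G+u)_+^2=\Phi(u)+u\psi(u)$ gives $u\psi(u)\ge\psi(u)^2-1$. Therefore
$$tEq_t=E\{\pi\psi(q_t)q_t\}\ge t^2/p-1.$$
Since $p<1$, we have $Eq_t>t$ for large $t$. By continuity, some $t>0$ has $Eq_t=t$. This proves (4).

Now let $q$ solve (4), and put $t=Eq>0$ and $R^*=Z(G+q)_+-t$. Then $E(R^*b)=0$, and
$$\|R^*\|_2^2=E\{\pi\Phi(q)\}+E\{\pi\psi(q)q\}-t^2=\kappa^*.$$
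Let $R=ZW-1$ with $W\ge0$ and $E(Rb)=0$. Then
$$E(RG)=E\{R(G+q)\}\le E\{ZW(G+q)_+\}-t=E(RR^*)\le(\kappa^*)^{1/2}\|R\|_2.$$
Equality holds for $W=(G+q)_+/t$. So when $\delta=0$, the program $P(\theta)$ is feasible exactly when $\theta^2\kappa\le\kappa^*$.

If $\kappa\le\kappa^*-\varepsilon$, then $\kappa\le p-\varepsilon$, and Assumption 2.4 holds after reducing $\eta$. Theorem 1 now gives both sides of the threshold.

Finally, we have shown that $\kappa^*$ is the largest value of $\{E(RG)\}_+^2/\|R\|_2^2$ under population balance. Keeping only the constraint for $B_1$ can only increase this value. The same calculation then gives $p\,\Phi(q_0)$. If $\pi$ is constant, $q_0$ itself solves (4). ∎

### Proof of Theorem 4

Let $W$ be optimal for $t=0$. Put $\bar W=E(W\mid X)$ and $a=\|R\|_2$. Then $a^2=V(0)-1$ and $\eta^{1/2}\le a\le C$. By Cauchy–Schwarz and (3),
$$E\{Z(W-\bar W)^2\}\ge\{E(RG)\}^2/p\ge\kappa a^2/p. \tag{12}$$
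The weight $\bar W$ satisfies population balance. Hence $V(0)\ge V_{\rm pop}+\kappa a^2/p$, which is the first inequality.

For the second, let $W_\zeta=(1-\zeta)W+\zeta\bar W$ and $R_\zeta=ZW_\zeta-1$. Then
$$E(R_\zeta b)=0,\qquad\|R_\zeta\|_2\le a,\qquad E(R_\zeta G)\ge(1-\zeta)\kappa^{1/2}a.$$
Take $e_1=n^{-1/2}a\xi_1$, and $e_k=n^{-1/2}\mathrm{sgn}(\xi_k)(a|\xi_k|-t)_+$ for $k\ge2$. Then $E(e)=0$ and $|n^{-1/2}a\xi_k-e_k|\le\delta_k$. For small $t$, we also have $\|e\|_2\le(1-c_1t)\kappa^{1/2}a$.

So $(W_\zeta,a)$ is admissible for $\zeta=c_1t$, and $W_\zeta$ is feasible for $P(1)$. By (12), its dispersion is at most $V(0)-\zeta\kappa a^2/p$. ∎

### Proof of Proposition 1

Standardize the coordinates and write $X=(x_1,\dots,x_d)$.

We first show that $\|P\|_q\le C\|P\|_2$ for polynomials $P$ of any fixed degree and any fixed $q\ge2$. We use induction on the degree. The $j$th martingale difference of $P$ is
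$$\sum_{l\ge1}p_{jl}(x_j)P_{jl}(x_1,\dots,x_{j-1}).$$
Here the $p_{jl}$ are orthonormal polynomials, the $P_{jl}$ have lower degree than $P$, and the number of terms is bounded. By the Burkholder and Minkowski inequalities,
$$\|P-EP\|_q^2\le C\sum_{j,l}\|P_{jl}\|_q^2\le C\sum_{j,l}\|P_{jl}\|_2^2=C\,\mathrm{var}(P).$$
This proves Assumption 1.2.

Write $b=(b',b'')$, where $b'$ lists the products of $\nu$ distinct coordinates. We have $K\sim d^\nu/\nu!$, and $b''$ has $O(K/d)$ entries. It is therefore enough to verify Assumption 1.3 for $b'$. This is known (Bryson et al., 2021); we include a short argument.

Since $b'$ is a subvector of $X^{\otimes\nu}$, we have $\|b'\|\le\|X\|^\nu$. Its Jacobian $J$ satisfies $\|J\|\le\nu\|X\|^{\nu-1}$. Resampling $x_j$ changes it by some amount $h_j$, and changes $b'$ by exactly $h_j$ times the $j$th column of $J$. For $\|A\|\le1$, the Efron–Stein inequality gives
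$$\mathrm{var}(b'^\top Ab')\le CE\Big\{\max_jh_j^2\,\|J\|^2\|b'\|^2+\sum_jh_j^4\|J\|^4\Big\}\le CK^2d^{-1/2}.$$
This proves Assumption 1.3.

Taking $A=I$ and adding the contribution of $b''$ shows that $\|b\|^2/K-1$ has $L^2$ norm $O(d^{-1/4})$. It is a polynomial of degree at most $2\nu$, so its $L^q$ norm has the same order for every fixed $q$. A union bound over the $n=O(d^\nu)$ units, with $q>4\nu$, proves Assumption 1.4. ∎
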